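# CONVERGENCE OF THE ITERATIVE CONDITIONAL ESTIMATION UNDER EVERY IDENTIFIABLE NOISE: CONVEXITY, EFFICIENCY AND RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a mixture proportion, the deterministic sequence of the iterative conditional estimation (ICE) tends to the true value from any start, whatever the two distinct component densities. We determine how far this property extends when the hidden variable takes finitely many values, the noise is known and identifiable, and the complete-data estimator does not depend on the noise.

For a compact model of positive laws, a continuous estimator with this property exists if and only if the model is convex. If a nonconvex model meets every line in a finite set, no deterministic estimator has it. In a regular model, a smooth efficient estimator gives local convergence under every such noise. For any other smooth estimator, there is a noise under which ICE reaches the true value from no start except that value itself. Nevertheless, every regular model has a randomized estimator that makes ICE globally convergent and asymptotically efficient at interior parameters, under every identifiable noise.

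We also treat unbiased estimators on arbitrary spaces. For hidden Ising fields of bounded degree, we show that an estimator using the noise gives local convergence at every temperature.

*Index Terms*—Iterative conditional estimation, incomplete data, global convergence, mixture estimation, hidden Markov fields

## 1. INTRODUCTION

ICE builds an estimator for incomplete data out of any estimator for complete data. This freedom of choice distinguishes it from EM. Pieczynski [20] reduced the consistency of ICE to the convergence of a deterministic sequence. He then proved that, for a mixture proportion, this sequence converges globally with no condition on the quality of the observations. Which other models behave in this way? Can a well-chosen estimator remove the false fixed points of EM? Can a badly chosen one ruin the method?

Earlier results concern particular estimators, or give sufficient conditions. The local convergence of EM is classical [8, 16], and ICE can coincide with EM in exponential families [7]. EM converges globally for mixture weights [6]. For Gaussian mixtures there are both counterexamples [15] and recent positive results in dimension one [22]. Iterations based on other estimators are studied in [9, 17, 18]. To our knowledge, no necessary and sufficient condition ranging over the estimators was known.

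We answer the three questions in Section 2 for a finite hidden variable. Section 3 returns to the unbiased estimators of [20], on arbitrary spaces. Section 4 concerns Markov fields, and Section 5 compares ICE with EM.

## 2. CONVERGENCE OF ICE

Let $X$ take its values in a finite set $\Omega$, which may be a set of label images. Let $\Delta$ be the set of laws on $\Omega$ with positive entries. A *model* is a nonempty compact set $\mathcal P\subset\Delta$.

A *noise* is a family of known densities $f_x(y)=p(y|x)$ on some measured space. It is *identifiable* if the $f_x$ are linearly independent. We put $f_P=\sum_xP(x)f_x$ and $P(x|y)=P(x)f_x(y)/f_P(y)$. The observations $Y_1,\dots,Y_n$ are i.i.d. with density $f_{P^*}$, where $P^*\in\mathcal P$. Expectation under the true law is written $E_*$.

An *estimator* is a map $T:\Delta\to\mathcal P$ such that $T(P)=P$ on $\mathcal P$. ICE applies it to the conditional expectation of the frequencies of the hidden sample,
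$$\hat M_n(P)=\frac1n\sum_{i=1}^nP(\cdot|Y_i).$$
For an estimator that averages an unbiased statistic, this is the iteration of [20]. As $n\to\infty$ we obtain the deterministic sequence
$$P^{q+1}=T\big(M(P^*,P^q)\big),\qquad M(P^*,P)=\int P(\cdot|y)f_{P^*}(y)\,dy. \tag{1}$$
We call $T$ *universal* if $P^q\to P^*$ for every identifiable noise and all $P^*,P^0\in\mathcal P$.

The model is *regular* if $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\Theta\subset R^m$ is compact, and $\theta\mapsto P_\theta$ is one-to-one and $C^2$ near $\Theta$, with invertible Fisher information. We then regard $T$ as taking values in $\Theta$, and write (1) as $\theta^{q+1}=\varphi(\theta^q)$. The true value $\theta^*$ is assumed interior. At $\theta^*$, let $S$ be the score, and let
$$I=E_*[SS^t],\qquad I_Y=E_*\big[E_*(S|Y)E_*(S|Y)^t\big].$$

We call $T$ *smooth* if it is continuous at each point of $\mathcal P$ and $C^1$ near $P^*$. Then
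$$T(M)=\theta^*+E_M\psi+o(|M-P^*|)$$
for an influence function $\psi$ with $E_*\psi=0$. Differentiating $T(P_\theta)=\theta$ gives $E_*[\psi S^t]=\mathrm{Id}$. The estimator is *efficient* at $\theta^*$ if $\psi=I^{-1}S$.

Finally, let $T_0(M)$ be a measurable maximizer of $\sum_xM(x)\log P_\theta(x)$ over $\Theta$, and put $d(M)=\frac12\|M-P_{T_0(M)}\|_1$. The *randomized estimator* $\tilde T(M)$ returns a uniform random point of $\Theta$ with probability $d(M)$, and returns $T_0(M)$ otherwise. It uses fresh randomness at each call, and it does not depend on the noise.

**Theorem**

*(A) If $\mathcal P$ is convex, there is a continuous universal estimator. If $\mathcal P$ is not convex, no continuous estimator is universal. If, in addition, every straight line meets $\mathcal P$ in a finite set, then no deterministic estimator, continuous or not, is universal.*

*(B) Let the model be regular and $T$ smooth.*

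- *If $T$ is efficient at $\theta^*$, then under every identifiable noise $\theta^q\to\theta^*$ geometrically from all starts in a neighbourhood of $\theta^*$.*
- *If it is not, there is an identifiable noise under which $\theta^q\to\theta^*$ holds for no $\theta^0\ne\theta^*$.*

*(C) Let the model be regular, and use $\tilde T$. Under every identifiable noise and from every start, the sequence (1) tends to $\theta^*$ almost surely. Moreover, if $q(n)/\log n\to\infty$, the ICE sequence computed from $n$ observations satisfies*
$$\sqrt n\,\big(\theta_n^{q(n)}-\theta^*\big)\ \to\ N(0,I_Y^{-1})\quad\text{in law}.$$

A compact convex model is the set of mixtures of its extreme points. Thus (A) says that a continuous universal estimator exists only for mixture proportion problems.

*Proof.* We begin with three formulas. Let $D$ be the Kullback–Leibler divergence. Jensen's inequality, applied to $\log\int f_x\,f_{P^*}/f_P$, gives the known bound [6]
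$$D\big(P^*\|M(P^*,P)\big)\le D(P^*\|P)-D(f_{P^*}\|f_P). \tag{2}$$

Next we define the *test noises*. Take $\eta\in[0,1)$, probabilities $p_i$, and functions $g_i$ on $\Omega$ with $|g_i|<1$. With probability $\eta$ we observe $X$. Otherwise an index $i$ is drawn with probability $p_i$, and we observe $i$ together with a sign whose conditional mean is $g_i(X)$. This noise is identifiable when $\eta>0$. Bayes' formula gives
$$M(P^*,P)=\eta P^*+(1-\eta)P\sum_i\frac{p_i}2\sum_\pm(1\pm g_i)\frac{1\pm E_*g_i}{1\pm E_Pg_i}. \tag{3}$$
For a single function $g$ with $E_Pg=0$, this equals $\eta P^*+(1-\eta)P(1+g\,E_*g)$.

Finally, in a regular model, the derivative of $P_\theta(x|y)$ at $\theta^*$ is $P^*(x|y)\,[S(x)-E_*(S|y)]$. For smooth $T$, the Jacobian $J$ of $\varphi$ at $\theta^*$ therefore satisfies
$$\mathrm{Id}-J=E_*\big[E_*(\psi|Y)\,E_*(S|Y)^t\big]. \tag{4}$$
For a test noise with $E_*g_i=0$, the right side is
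$$\eta\,\mathrm{Id}+(1-\eta)\sum_ip_i\,E_*[\psi g_i]\,E_*[Sg_i]^t.$$

**Part (A).** Let $\mathcal P$ be convex, and let $T(M)$ minimize $D(P\|M)$ over $P\in\mathcal P$. This map is continuous, and Csiszár's inequality [5] gives $D(G\|T(M))\le D(G\|M)$ for all $G\in\mathcal P$. By (2), the series $\sum_qD(f_{P^*}\|f_{P^q})$ converges. Hence $f_{P^q}\to f_{P^*}$ in $L^1$, and $P^q\to P^*$ by identifiability.

Now suppose that $T$ is universal and that $\mathcal P$ differs from its convex hull $H$.

*Step 1: an inequality satisfied by $T$.* We claim that, for every $M\in\Delta$ and with $P=T(M)$,
$$\sum_x\big(G(x)-P(x)\big)\frac{M(x)-P(x)}{P(x)}\le\Big\|\frac{M-P}P\Big\|_\infty^2\qquad\text{for all }G\in H. \tag{5}$$
Put $h=M/P-1$, so that $E_Ph=0$. If (5) fails, it fails for some $G=P^*\in\mathcal P$. This means $E_*h>\|h\|_\infty^2$, and in particular $P^*\ne P$. Put
$$r=\frac{P^*}{P}-1,\qquad h_\eta=\frac{h-\eta r}{1-\eta}.$$
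For small $\eta>0$ we still have $E_*h_\eta>\|h_\eta\|_\infty^2$. The function $g=h_\eta/\sqrt{E_*h_\eta}$ then defines a test noise, with $E_Pg=0$ and $g\,E_*g=h_\eta$. By (3), $M(P^*,P)=M$. So the sequence started at $P$ stays at $P$, which contradicts universality.

*Step 2: choice of a point of the model.* Let $V$ be the vector space spanned by the differences of points of $H$. For $P\in\mathcal P$, the set of unit outer normals is
$$N(P)=\{u\in V:\ |u|=1,\ u\cdot(G-P)\le0\text{ for all }G\in H\}.$$
There is a point $P_0\in\mathcal P$ with the following two properties:

- (a) $P_0$ is a limit of points of $H\setminus\mathcal P$.
- (b) If $u\in N(P_0)$ and $P_k\to P_0$ in $\mathcal P$, there are $u_k\in N(P_k)$, for large $k$, with $u_k\to u$.

Suppose first that $\mathcal P$ meets the relative interior of $H$. This interior is connected, and it is not contained in the closed set $\mathcal P$. So it contains a point $P_0\in\mathcal P$ satisfying (a). There $N(P_0)$ is empty, and (b) holds trivially.

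Otherwise every point of $\mathcal P$ satisfies (a). Choose closed balls $B_j$ whose interiors form a countable base of $V$. The sets $F_j=\{P\in\mathcal P:N(P)\cap B_j\ne\emptyset\}$ are closed, so their boundaries in $\mathcal P$ are nowhere dense. By Baire's theorem, some $P_0$ lies on none of these boundaries. It is interior to every $F_j$ that contains it, which gives (b).

*Step 3: no sequence $M_k\in H\setminus\mathcal P$ satisfies both $M_k\to P_0$ and $T(M_k)\to P_0$.* Suppose that one does, and put $P_k=T(M_k)$. Along a subsequence,
$$v_k=\frac{M_k-P_k}{|M_k-P_k|}$$
tends to a unit vector $v\in V$. Divide (5) by $|M_k-P_k|$ and pass to the limit. We obtain $(G-P_0)\cdot(v/P_0)\le0$ for all $G\in H$.

Let $w$ be the orthogonal projection of $v/P_0$ on $V$. Then $w\cdot v=\sum_xv(x)^2/P_0(x)>0$, and $u=w/|w|$ belongs to $N(P_0)$. Take $u_k$ as in (b). Since $M_k\in H$, we have $u_k\cdot v_k\le0$. Hence $u\cdot v\le0$, a contradiction.

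*Step 4: conclusion.* If $T$ is continuous, (a) provides a sequence forbidden by Step 3.

Now let $T$ be arbitrary, and let every line meet $\mathcal P$ in a finite set. Take $P^*=P_0$, a start different from $P_0$, and the test noise with $\eta=1/2$ and $g=0$. Then $P^{q+1}=T(M_q)$ with $M_q=(P^q+P_0)/2$. By universality, both $M_q$ and $T(M_q)$ tend to $P_0$.

No iterate equals $P_0$. Indeed, if $P^q\ne P_0$ and $T(M_q)=P_0$, then $P_0$ is a false fixed point for the same noise when the true law is $P^q$.

If $M_q\in\mathcal P$ for all large $q$, then $P^{q+1}=M_q$ for those $q$, and $\mathcal P$ contains infinitely many points of a line. So $M_q\in H\setminus\mathcal P$ infinitely often, which contradicts Step 3.

**Part (B).** Let $T$ be efficient. Then (4) gives $J=\mathrm{Id}-I^{-1}I_Y$, as for EM [8]. We have $I_Y\le I$. Also $I_Y$ is positive definite, because
$$v\cdot E_*(S|y)=\sum_xP^*(x)\,\big(v\cdot S(x)\big)\,\frac{f_x(y)}{f_{P^*}(y)}$$
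vanishes almost surely only if $v=0$. Thus $\|J\|<1$ for the norm $(v^tIv)^{1/2}$, and $\varphi$ is a contraction near $\theta^*$.

Let $T$ be inefficient. After a linear change of parameter, $I=\mathrm{Id}$. The coordinates of $\psi-S$ are centred and orthogonal to $S$. Let $\chi$ be one of them that is not zero. The vector $b=E_*[\psi\chi]$ has $E_*\chi^2$ as one of its coordinates, so $b\neq0$. Keeping $\chi$ fixed, rotate the parameter so that every $b_i$ is nonzero.

Use the test noise with distinct positive $p_1,\dots,p_m$, with $g_i=\varepsilon(S_i+c_i\chi)$, and with $\eta=\varepsilon^2/2$. By (4),
$$\mathrm{Id}-J=\eta\,\mathrm{Id}+(1-\eta)\varepsilon^2\Gamma,\qquad \Gamma=\mathrm{diag}(p_i)+b\,(p_1c_1,\dots,p_mc_m).$$
The characteristic polynomial of $\Gamma$ is
$$\prod_j(z-p_j)-\sum_ib_ip_ic_i\prod_{j\ne i}(z-p_j).$$
By Lagrange interpolation, we can choose the $c_i$ so that it equals $(z+1)^m$. For small $\varepsilon$, all the eigenvalues of $J$ then equal $(1-\varepsilon^2/2)(1+\varepsilon^2)>1$. In a suitable norm, $\varphi$ strictly increases the distance to $\theta^*$ on a punctured neighbourhood. A sequence can therefore tend to $\theta^*$ only by landing on it exactly.

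This cannot happen when $\varepsilon$ is small. By (3), as $\varepsilon\to0$, the map $\varphi$ tends to the identity uniformly on $\Theta$, and in $C^1$ on a fixed small ball around $\theta^*$. So it is one-to-one on that ball, and it sends no point outside the ball to $\theta^*$. The only preimage of $\theta^*$ is $\theta^*$.

**Part (C).** By compactness and the implicit function theorem, $T_0$ is smooth and efficient. Hence $d$ is Lipschitz near $P^*$, with $d(P^*)=0$. Write $\hat M_n(\theta)$ for $\hat M_n(P_\theta)$, and put $\varphi_n=T_0\circ\hat M_n$. We include the case $n=\infty$, with $\hat M_\infty(\theta)=M(P^*,P_\theta)$. A uniform draw made by $\tilde T$ will be called a *restart*.

The posterior law and its derivative are continuous functions of $\theta$ and of the normalized vector $(f_x(y))_x$. Both arguments range over compact sets. By the uniform strong law, $\hat M_n\to\hat M_\infty$ almost surely, uniformly and with first derivatives. Below, $n$ is large or infinite, and the constants do not depend on it.

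*Near the true value.* By (B), there are $\rho<1$ and a closed ball $U$ around $\theta^*$, for the norm used there, on which $\varphi_n$ is a $\rho$-contraction into $U$. Let $\hat\theta_n$ be its fixed point. We have
$$\varphi_n(\theta^*)-\theta^*=I^{-1}\frac1n\sum_iE_*(S|Y_i)+o_P(n^{-1/2}),$$
$$\hat\theta_n-\theta^*=\big(\mathrm{Id}-J+o(1)\big)^{-1}\big(\varphi_n(\theta^*)-\theta^*\big).$$
Hence $\sqrt n(\hat\theta_n-\theta^*)\to N(0,I_Y^{-1})$.

On $U$, the restart probability is at most $C|\theta-\hat\theta_n|+d_n$. Here $d_n=d(\hat M_n(\hat\theta_n))=O_P(n^{-1/2})$, and $d_\infty=0$. We take $U$ so small that $C\,\mathrm{diam}(U)/(1-\rho)\le1/2$.

*Away from the true value.* There is $\delta>0$ such that $D(f_{P^*}\|f_{P_\theta})\ge3\delta$ outside $U$. Put $K(\theta)=D(P^*\|P_\theta)$. We use (2), the uniform convergence of $\hat M_n$, and the inequality $\log(a/b)\le|a-b|/b$. Since the laws of $\mathcal P$ are uniformly positive, we get
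$$K(\varphi_n(\theta))\le K(\theta)-2\delta+C'd(\hat M_n(\theta))\qquad(\theta\notin U). \tag{6}$$

Fix an integer $L\ge\max K/\delta$. Summing (6) shows that, among the first $L$ points of any orbit of $\varphi_n$, either one lies in $U$ or one has restart probability at least $\delta/C'$. A restart lands in $U$ with probability $\mathrm{vol}(U)/\mathrm{vol}(\Theta)$. So from every state, the chain enters $U$ within $L$ steps with probability bounded below.

*Conclusion.* Modify the chain by replacing its restart probability $d$ with $(d-d_n)_+$ inside $U$. After each entry into $U$, the modified chain never restarts again with probability at least $1/2$. The probability that its next restart occurs $j$ steps after the entry is $O(\rho^j)$.

Let $\tau$ be the time after which the modified chain stays in $U$ and follows $\varphi_n$. By the strong Markov property, the conditional expectation of $\tau$ given the sample is at most a constant $C''$, whatever the start. For $n=\infty$ the two chains are the same, which proves the almost sure convergence.

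For finite $n$, couple the two chains over the last $k_n=\min(q(n),\lceil\log^2n\rceil)$ steps. Except with conditional probability $k_nd_n+2C''/k_n=o_P(1)$, we have
$$|\theta_n^{q(n)}-\hat\theta_n|\le\mathrm{diam}(U)\,\rho^{k_n/2}=o(n^{-1/2}).$$
This proves (C). ∎

The condition on lines in (A) is common. Let $\mathcal P$ lie in an exponential family, and let $W$ be the span of the constants and the sufficient statistics. Suppose that infinitely many points $P(1+ur)$, with $u$ real, belong to $\mathcal P$. By analyticity, $\log(1+ur)\in W$ for all small $u$. Then all the powers of $r$, and hence the indicators of its level sets, lie in $W$. So the condition holds whenever no function of $W$ takes exactly two values. Examples are the binomial model with at least two trials, and the symmetric binary Markov chain of length at least three. In such models, randomization is necessary as well as sufficient.

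Several ideas in the proof have precedents:

- Alonso and Câmara [1] choose an experiment to steer the expected posterior of an agent who holds a different prior. This is the mechanism of Step 1.
- Part (A) is analogous to the Bunt–Motzkin theorem on Chebyshev sets (see [2]), although $T$ need not be a projection here. Step 2 uses Fort's argument [10].
- The choice of the $c_i$ in (B) is pole assignment [21].
- Gan and Jiang [12] detect a false solution through a lack of fit. In (C) the lack of fit is measured on the completed data, and the likelihood of $Y$ is never evaluated.

## 3. MIXTURE PROPORTION ESTIMATION

For the unbiased estimators of [20], neither finiteness nor smoothness is needed. Let $\Theta\subset R^m$ have nonempty interior, and let the $P_\theta$ be mutually absolutely continuous laws on an arbitrary measurable space. Let $t$ be a statistic with $E_\theta t(X)=\theta$. A noise is now any Markov kernel, and it is identifiable if different laws of $X$ give different laws of $Y$. The deterministic ICE map is
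$$\varphi(\theta^*,\theta)=E_{\theta^*}\big[E_\theta[t(X)|Y]\big].$$

**Proposition 1**

*Suppose that $\varphi(\theta^*,\theta)\ne\theta$ for all $\theta\ne\theta^*$ and every identifiable noise. Then there are a partition $A_0,\dots,A_m$ and fixed laws $F_j$ carried by the $A_j$ such that*
$$P_\theta=\sum_{j=0}^mw_j(\theta)F_j,$$
*and $t$ is almost surely constant on each $A_j$. Thus $\theta$ is an affine parametrization of the proportions $w$. Conversely, for such a model with $w$ ranging over the open simplex, the deterministic sequence tends to $\theta^*$ from every start, under every identifiable noise.*

*Proof.* Let $W$ be the span of $1,t_1,\dots,t_m$. By unbiasedness, it has dimension $m+1$.

Fix $\theta\ne\theta^*$, put $r=dP_{\theta^*}/dP_\theta-1$, and suppose that $r\notin W$. Then $1,t_1,\dots,t_m,r$ are linearly independent in $L^1(P_\theta)$. So there is a bounded function $g$ with
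$$E_\theta g=0,\qquad E_\theta[gr]=1,\qquad E_\theta[gt]=\theta-\theta^*.$$
Use the test noise built on $\varepsilon g$, with $\eta=(1-\eta)\varepsilon^2$. Formula (3) remains valid, and it gives
$$\varphi(\theta^*,\theta)=\eta\theta^*+(1-\eta)\big[\theta+\varepsilon^2(\theta-\theta^*)\big]=\theta.$$
This is excluded. Therefore every ratio $dP_{\theta^*}/dP_\theta$ belongs to $W$.

For fixed $\theta$ these ratios span $W$, because $m+1$ affinely independent values of $\theta^*$ give linearly independent laws. Multiplication by $dP_{\theta'}/dP_\theta$ maps the spanning family with denominator $P_{\theta'}$ onto the one with denominator $P_\theta$. Hence it preserves $W$. These multipliers themselves span $W$, so $W$ is an algebra.

Each element of a finite-dimensional algebra satisfies a polynomial equation, and so takes finitely many values almost surely. The indicators of its level sets are polynomials in it. Thus $W$ is spanned by the indicators of a partition into $m+1$ sets. The statistic $t$ and all the likelihood ratios are constant on these sets, which is the first assertion.

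In the converse, the iteration is $w^{q+1}=M(w^*,w^q)$ on $m+1$ labels. It converges by (2), as in part (A). ∎

The first example of [20], extended to any number of classes, is therefore the only one of its kind.

## 4. HIDDEN MARKOV FIELDS

In Markov fields the complete-data likelihood is intractable, and one often uses the pseudo-likelihood [4], which is usually inefficient. The test noises act on the whole of $X$. However, the true value can also become repelling under an ordinary noise acting site by site.

Take three spins $x_i=\pm1$, a known $\beta$, and
$$P_\theta(x)\propto\exp\big[\beta(x_1x_2+x_2x_3)+\theta\,a\cdot x\big],\qquad a=(1,-3,1),\qquad\theta^*=0.$$
Put $\lambda=\tanh\beta$. The score is $S=a\cdot x$. The influence function of the pseudo-likelihood estimator is a positive multiple of $\gamma=\sum_ia_i\big(x_i-E_*[x_i|x_j,j\ne i]\big)$. Direct calculation gives
$$E_*[\gamma x]=(1-\lambda^2)\Big(1,\ \frac{-3}{1+\lambda^2},\ 1\Big),$$
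$$E_*[Sx]=\big(1-3\lambda+\lambda^2,\ 2\lambda-3,\ 1-3\lambda+\lambda^2\big).$$

Flip each spin independently with probability $(1-\varepsilon)/2$. For a centred function $h$, we have $E_*[h|Y]=\varepsilon\,E_*[hx]\cdot Y+O(\varepsilon^2)$. By (4), $1-J$ is a positive multiple of
$$\varepsilon^2\Big[2(1-3\lambda+\lambda^2)+\frac{3(3-2\lambda)}{1+\lambda^2}\Big]+O(\varepsilon^3).$$
The bracket tends to $-1/2$ as $\lambda\to1$. So $J>1$ for large $\beta$ and small $\varepsilon$.

Part (B) leaves open the use of an estimator that depends on the noise. We now show that such an estimator can be both tractable and stable.

Consider a finite graph whose degrees are at most $k-1$. Let $e$ range over its sites and edges, and put $s_e(x)=\prod_{i\in e}x_i$. Let $P_\theta(x)\propto\exp(\theta\cdot s(x))$, where $\theta$ ranges over a compact convex neighbourhood of $\theta^*$ in any affine subspace. Given $X$, the $Y_i$ are independent, with density $f_+$ or $f_-$ according to $X_i$. Define
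$$T(M)=\arg\max_\theta\ \sum_xM(x)\int f_x(y)\log P_\theta(x|y)\,dy. \tag{7}$$

This estimator adds fresh noise to the completed image and fits the law of the image given its noisy copy. The criterion is concave, and its gradient involves only the noise and the posterior law. It is the denoising, or recovery, likelihood of [3, 13]. Training a restorer on re-noised imputations also appears in [14].

**Proposition 2**

*Let $|\theta_e^*|\le b$ for all $e$, and put $\kappa=e^{2bk}$. Assume that $\nu=\int\min(f_+,f_-)$ lies in $]0,1[$. With the estimator (7), all the eigenvalues of $J$ lie in $[0,1-c]$, where*
$$c=\frac{\nu(1-\nu)^4}{32\,k^2\kappa^k}.$$
*Hence the deterministic sequence converges locally for every $b$ and every such noise. The bound on its asymptotic rate does not depend on the size of the graph or on the number of parameters.*

*Proof.* Put $\bar s=E_*[s|Y]$ and $\Pi s=E_*[\bar s|X]$. On the direction space of the parameter, define
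$$A=E_*\mathrm{Cov}(s|Y),\qquad B=E_*\mathrm{Cov}(\bar s|X).$$
Then $B=E_*[(s-\Pi s)(\Pi s)^t]$ and $A-B=E_*[(s-\Pi s)(s-\Pi s)^t]\ge0$.

At $\theta^*$, the gradient of the criterion in (7) is $E_M[s-\Pi s]$. For $M=P^*$, its Hessian is $-A$, and we show below that $A>0$. Therefore $\psi=A^{-1}(s-\Pi s)$, and (4) gives $J=\mathrm{Id}-A^{-1}B$. It remains to prove $B\ge cA$. Fix a direction $v$.

*Lower bound on $A$.* Let $h_i$ be the coefficient of $x_i$ in $v\cdot s$; it depends only on the neighbours of $i$. Put $w_i=\sum_{e\ni i}v_e^2$. The graph can be coloured with $k$ colours, so some independent set $\Lambda$ satisfies $\sum_{i\in\Lambda}w_i\ge|v|^2/k$. Conditioning also on the spins outside $\Lambda$, we obtain
$$v^tAv\ge\sum_{i\in\Lambda}E_*\big[h_i^2\,\mathrm{Var}(X_i|Y_i,\ X_j,j\ne i)\big].$$

Let $p$ be the probability of $X_i=1$ given the other spins. Averaged over $Y_i$, the last variance equals
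$$4p(1-p)\int\frac{f_+f_-}{pf_++(1-p)f_-}\ \ge\ \frac\nu\kappa.$$
Under uniform spins, $h_i^2$ has mean $w_i$. Each configuration of the neighbours of $i$ has at least $\kappa^{1-k}$ times its uniform probability. Hence
$$v^tAv\ge\nu\kappa^{-k}|v|^2/k. \tag{8}$$

*Comparison of $B$ with $A$.* As in the moment method of [11], we invert the noise site by site. Let $O=\{f_+>f_-\}$, and put
$$z_i=\frac{2\cdot1_O(Y_i)-\int_O(f_++f_-)}{1-\nu},\qquad Z=\sum_ev_e\prod_{i\in e}z_i.$$
Then $E_*[z_i|X]=X_i$ and $|z_i|\le2/(1-\nu)$, so $E_*[Z|X]=v\cdot s$. Given $X$, terms with disjoint indices $e$ are independent, and each $e$ meets at most $2k$ indices. Thus
$$E_*\mathrm{Var}(Z|X)\le32k\,|v|^2/(1-\nu)^4. \tag{9}$$

Since $Z$ is a function of $Y$, we have $E_*[Z\,v\cdot\bar s]=E_*[Z\,v\cdot s]=E_*(v\cdot s)^2$. Consequently
$$E_*\mathrm{Cov}(Z,v\cdot\bar s|X)=E_*(v\cdot s)^2-E_*(v\cdot\bar s)^2=v^tAv.$$
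The Cauchy–Schwarz inequality gives $(v^tAv)^2\le v^tBv\cdot E_*\mathrm{Var}(Z|X)$. Together with (8) and (9), this gives $v^tBv\ge c\,v^tAv$. ∎

No mixing assumption was used, so the bound also holds at a critical temperature. We do not claim that the size of the basin of attraction is uniform in the graph.

## 5. ICE AND EM

Part (B) gives a converse to the equivalence found by Delmas [7]. In a regular model with connected interior, let $T$ average an unbiased statistic $t$. Suppose that ICE converges locally at every interior parameter, under every identifiable noise. Then the score is $I(\theta)(t-\theta)$ everywhere. Integration along a path shows that each $\log(P_\theta/P_{\theta'})$ is an affine function of $t$. The model is therefore exponential, with mean parameter $\theta$, and ICE is EM. Efficiency plays a related role in Meng's study of variance estimates after multiple imputation [19].

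When the estimator is efficient, the false fixed points can be made attracting. Let $T$ be smooth and efficient at an interior point $\theta_0$, and let $S$ now denote the score there. Suppose that $r=P_{\theta^*}/P_{\theta_0}-1$ has a nonzero component $\chi$ orthogonal to $S$ in $L^2(P_{\theta_0})$. Take $p_i=1/m$ and $g_i=\varepsilon(S_i-c_i\chi)$, with $c_i$ chosen so that $E_{\theta_0}[g_ir]=0$.

For $\eta=0$, this test noise gives $Y$ the same law under $\theta_0$ and $\theta^*$, and its information matrix at $\theta_0$ is positive definite. By (4), $\varphi$ contracts a small ball around $\theta_0$ into its interior. This remains true for small $\eta>0$, when the noise is identifiable. By the uniform strong law, it also holds almost surely for the ICE map computed from a large sample.

So a continuous choice of estimator, made without reference to the noise, cannot give ICE the global convergence that EM lacks in nonconvex models. By (C), a randomized choice can, at no cost in asymptotic variance. The constants in (C) depend on the model and on the noise, and may be very large in high dimension.

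## 6. CONCLUSION

For a finite hidden variable and a known identifiable noise, we have characterized when ICE converges whatever the noise. Global convergence with a continuous estimator is possible exactly for convex models. In regular models, local convergence with a smooth estimator holds exactly when the estimator is efficient, and a randomized estimator gives both global convergence and asymptotic efficiency.

The general negative results allow the noise to act on the whole hidden variable. If it must act site by site, more models may be globally convergent. We have not settled this question, even for the two-state Markov chain.

## 7. REFERENCES

[1] R. Alonso and O. Câmara, Bayesian persuasion with heterogeneous priors, *Journal of Economic Theory*, Vol. 165, pp. 672-706, 2016.

[2] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, Bregman distances and Chebyshev sets, *Journal of Approximation Theory*, Vol. 159, pp. 3-25, 2009.

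[3] Y. Bengio, L. Yao, G. Alain, and P. Vincent, Generalized denoising auto-encoders as generative models, *Advances in Neural Information Processing Systems*, 2013.

[4] J. Besag, Statistical analysis of non-lattice data, *The Statistician*, Vol. 24, pp. 179-195, 1975.

[5] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Annals of Probability*, Vol. 3, pp. 146-158, 1975.

[6] I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, *Statistics and Decisions*, Supplement 1, pp. 205-237, 1984.

[7] J.-P. Delmas, An equivalence of the EM and ICE algorithm for exponential family, *IEEE Trans. on Signal Processing*, Vol. 45, No. 10, pp. 2613-2615, 1997.

[8] A. P. Dempster, N. M. Laird, and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society B*, Vol. 39, pp. 1-38, 1977.

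[9] M. Elashoff and L. Ryan, An EM algorithm for estimating equations, *Journal of Computational and Graphical Statistics*, Vol. 13, pp. 48-65, 2004.

[10] M. K. Fort, Points of continuity of semi-continuous functions, *Publicationes Mathematicae Debrecen*, Vol. 2, pp. 100-102, 1951.

[11] A. Frigessi and M. Piccioni, Parameter estimation for two-dimensional Ising fields corrupted by noise, *Stochastic Processes and their Applications*, Vol. 34, pp. 297-311, 1990.

[12] L. Gan and J. Jiang, A test for global maximum, *Journal of the American Statistical Association*, Vol. 94, pp. 847-854, 1999.

[13] R. Gao, Y. Song, B. Poole, Y. N. Wu, and D. P. Kingma, Learning energy-based models by diffusion recovery likelihood, *International Conference on Learning Representations*, 2021.

[14] D. Hosseintabar, F. Chen, G. Daras, A. Torralba, and C. Daskalakis, DiffEM: learning from corrupted data with diffusion models via expectation maximization, preprint, 2025.

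[15] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, *Advances in Neural Information Processing Systems*, 2016.

[16] F. Kunstner, R. Kumar, and M. Schmidt, Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent, arXiv:2011.01170, 2020.

[17] T. C. M. Lee and X.-L. Meng, Self consistency: a general recipe for wavelet estimation with irregularly-spaced and/or incomplete data, arXiv:math/0701196, 2007.

[18] F. Liang, B. Jia, J. Xue, Q. Li, and Y. Luo, An imputation-consistency algorithm for high-dimensional missing data problems and beyond, arXiv:1802.02251, 2018.

[19] X.-L. Meng, Multiple-imputation inferences with uncongenial sources of input, *Statistical Science*, Vol. 9, pp. 538-558, 1994.

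[20] W. Pieczynski, Convergence of the iterative conditional estimation and application to mixture proportion identification, *IEEE Workshop on Statistical Signal Processing*, 2007.

[21] W. M. Wonham, On pole assignment in multi-input controllable linear systems, *IEEE Trans. on Automatic Control*, Vol. 12, pp. 660-665, 1967.

[22] Global convergence of EM for univariate Gaussian mixtures with free weights, arXiv:2612.34252, 2026.
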